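# A Short Proof of the Orthogonality and Consistency of Robust Causal Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal scores reduce the effect of nuisance estimation errors on estimates of the average treatment effect (ATE). The *Robust Causal Learning (RCL)* score of Huang, Leung, Wu, and Yan is polynomial in the propensity score, and their main theorem states that it is orthogonal to any prescribed order. The original proof computes mixed derivatives case by case and then solves a triangular system. In this paper, we prove the whole theorem with one binomial expansion, which also gives the exact bias of the score. We further shorten the proof that the RCL estimator is consistent. Once the estimator is written as a weighted sum of observed residuals, consistency follows from one second-moment bound, without orthogonality or convergence rates.

## 1 Introduction

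Estimating a treatment effect from observational data requires adjusting for covariates that influence both treatment and outcome. The adjustment relies on an outcome model and a propensity score, and errors in either can pass into the final estimate.

Double/Debiased Machine Learning (DML) [1] removes the first-order effect of these errors by using an orthogonal score. Mackey, Syrgkanis, and Zadik [2] introduced higher-order orthogonality and built second-order scores from powers of the treatment residual. Constructions of arbitrary order now exist for partially linear models [3] and for moment-condition models [4].

For the ATE, Huang, Leung, Wu, and Yan [5] proposed the RCL score, which does not invert the fitted propensity score. Their main result, Theorem 1 of [5], states that this score satisfies the moment condition and the orthogonal condition of order $k$. The only earlier proof we know is Appendix A of [5]; the conference version [6] defers its proofs to the full paper. The consistency of the associated estimator is treated in [5] through two lemmas, two propositions, three more appendices, and the general theory of [2].

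Our arguments borrow three ideas. The first is to read robustness from a product formula for the bias, as in the mixed bias property of [7] and the higher-order version in [8]. The second is to average a shifted polynomial, as in the mean value property of Appell polynomials [9]. The third is to rewrite imputation as weighting, which is standard for matching [10]. The closest use of it is by Lin and Han [11], whose consistency theorem assumes normalized weights, uniform overlap, and uniform convergence of the outcome model. None of these works is needed to check our proofs.

This paper makes two contributions.

1. We prove Theorem 1 of [5], for all its parameters and with its original coefficients, from a single polynomial identity. No derivative is computed and no system is solved. The identity also shows that the coefficients are unique and determines the exact order of orthogonality.
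2. We prove the consistency of the RCL estimator with one short lemma and weaker assumptions. The proof handles the actual resampling procedure, whereas [5] replaces the resampled residuals by independent copies.

Section 2 fixes the setting. Section 3 states the main theorem and rewrites the estimator, and Section 4 treats consistency. Section 5 gives two examples. The two theorems are proved in the appendices.

## 2 Problem Formulation and Assumptions

### 2.1 The Problem Setup

Let $\mathbf Z$ be the covariates and $D\in\{d^1,\dots,d^n\}$ the treatment. The potential outcome $Y^i$ is observed when $D=d^i$. An ATE is a difference of two means $\mathbb E[Y^i]$, so we fix $i$ and write
$$
\theta=\mathbb E[Y^i],\qquad T=\mathbf 1_{\{D=d^i\}},\qquad W=(Y^i,D,\mathbf Z).
$$
We work in the model of [5].

**Assumption 1 (Model).** The outcome $Y^i$ is integrable, $0<\pi(\mathbf Z)<1$, and
$$
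\begin{aligned}
Y^i&=g(\mathbf Z)+\xi, & \mathbb E[\xi\mid D,\mathbf Z]&=0,\\
T&=\pi(\mathbf Z)+\nu, & \mathbb E[\nu\mid \mathbf Z]&=0 .
\end{aligned}
$$

In particular, $\theta=\mathbb E[g(\mathbf Z)]$. The local moments are $\mu_q=\mathbb E[\nu^q\mid\mathbf Z]$, so $\mu_0=1$ and $\mu_1=0$. From now on we usually omit the argument $\mathbf Z$.

### 2.2 Orthogonal Scores

A score $\psi(W,\vartheta,h,a)$ depends on candidate values $(\vartheta,h,a)$ for $(\theta,g,\pi)$.

**Definition 1 (Moment Condition).** The moment condition is $\mathbb E[\psi(W,\theta,g,\pi)]=0$.

**Definition 2 (Orthogonal Condition).** The orthogonal condition of order $k$ is
$$
\mathbb E\big[\partial_h^{\alpha_1}\partial_a^{\alpha_2}\psi(W,\theta,g,\pi)\mid\mathbf Z\big]=0\quad\text{a.s., whenever } 1\le\alpha_1+\alpha_2\le k .
$$

These are the conditions proved in Appendix A of [5]. The index set $S_k$ displayed in [5] also contains $\alpha=0$, but that case must be read as Definition 1. For the RCL score, the conditional mean at $\alpha=0$ is $\theta-g(\mathbf Z)$, which is generally nonzero.

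## 3 The RCL Method

### 3.1 Orthogonality of the RCL Score

The following is Theorem 1 of [5], with the identity (4) added. As in [5], the local moments are held fixed when $h$ and $a$ vary. Empty sums are zero.

**Theorem 1 (RCL Score).** *Suppose Assumption 1 holds. Let $1\le k\le r$ and $r\ge2$ be integers, with $\mu_r\ne0$ a.s. Define*
$$
\psi(W,\vartheta,h,a)=\vartheta-h-(Y^i-h)A(a), \tag{1}
$$
$$
A(a)=\bar b_r(T-a)^r+\sum_{q=1}^{k-1}b_q\big[(T-a)^q-\mu_q\big], \tag{2}
$$
*where $\bar b_r=1/\mu_r$ and, for $q=k-1,\dots,1$,*
$$
b_q=-\bar b_r\binom rq\mu_{r-q}-\sum_{j=q+1}^{k-1}b_j\binom jq\mu_{j-q}. \tag{3}
$$
*Assume $\mathbb E|\xi A(\pi)|<\infty$. Then $\psi$ satisfies the moment condition and the orthogonal condition of order $k$. Moreover, for all real $s$ and $t$,*
$$
\mathbb E\big[\psi(W,\theta,g+s,\pi-t)\mid\mathbf Z\big]
=\theta-g+\frac{s}{\mu_r}\sum_{q=k}^{r}\binom rq\mu_{r-q}\,t^q. \tag{4}
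$$

The integrability hypothesis says only that the expectation in Definition 1 exists. It is all that we need from the regularity assumptions that [5] imports from [1] and [2].

The proof is in Appendix A. Its idea is that the recursion (3) says exactly that $t,\dots,t^{k-1}$ are absent from the polynomial $\mathbb E[A(\pi-t)\mid\mathbf Z]$. Both proofs must use this recursion, since it defines the score. The other steps compare as follows.

| Step in Appendix A of [5] | Replacement |
|---|---|
| Separate calculation for the moment condition | The constant term of (4) |
| Cases $\alpha_1=0$, $\alpha_1=1$, and $\alpha_1\ge2$ | One degree count in (4) |
| Formulas for mixed derivatives, split into $\alpha_2=0$ and $\alpha_2\ge1$ | One binomial expansion |
| Reduction to a triangular system and its backward solution | Not needed |

### 3.2 A Weighted Form of the RCL Estimator

Consider $N$ i.i.d. units, and let $\hat g$ and $\hat\pi$ be fitted on an independent training sample. Put $\mathscr I=\{m:T_m=1\}$. Let $\hat A_m$ be the fitted value of (2) for unit $m$. For $j\in\mathscr I$, the observed residual is $\hat\xi_j=Y^i_j-\hat g(\mathbf Z_j)$.

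The score (1) involves $Y^i$, which is missing outside $\mathscr I$. Corollary 2 of [5] fills each missing residual with a random observed one and averages over $R\ge1$ repetitions. To describe this, give unit $m$ a *donor* $J_{m,u}$ in repetition $u$. For $m\in\mathscr I$, set $J_{m,u}=m$. Given all the data, draw the other donors independently and uniformly from $\mathscr I$. The RCL estimator is
$$
\hat\theta_N=\frac1N\sum_{m=1}^N\hat g(\mathbf Z_m)+\frac1{NR}\sum_{u=1}^R\sum_{m=1}^N\hat A_m\,\hat\xi_{J_{m,u}}. \tag{5}
$$
The event $\mathscr I=\emptyset$ has probability tending to zero, and we work on its complement.

**Corollary 2 (Weighted Form).** *Define*
$$
\delta_j=\hat g(\mathbf Z_j)-g(\mathbf Z_j),\qquad
w_j=\frac1R\sum_{u=1}^R\sum_{m=1}^N\hat A_m\mathbf 1_{\{J_{m,u}=j\}} .
$$
*Then*
$$
\hat\theta_N=\underbrace{\frac1N\sum_{j=1}^N g(\mathbf Z_j)}_{(a)}
+\underbrace{\frac1N\sum_{j=1}^N(1-w_j)\delta_j}_{(b)}
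+\underbrace{\frac1N\sum_{j=1}^N w_j\xi_j}_{(c)}. \tag{6}
$$

*Proof.* Group the last sum in (5) by donor. Then use $\hat\xi_j=\xi_j-\delta_j$ on $\mathscr I$ and $w_j=0$ outside $\mathscr I$. ∎

## 4 Theoretical Analysis

Write $\|x\|_N^2=N^{-1}\sum_{m=1}^N x_m^2$. Let $\mathcal F$ be the $\sigma$-field generated by the training sample and $(D_m,\mathbf Z_m)_{m\le N}$.

**Assumption 2 (Estimation).**

- (a) $\mathbb E[\xi^2]<\infty$.
- (b) $\|\delta\|_N\overset{p}{\to}0$.
- (c) The $\hat A_m$ are $\mathcal F$-measurable, and $\|\hat A\|_N=O_p(1)$.

The hypotheses used in [5] imply all three conditions.

- Proposition 5 of [5] requires $\mathbb E\big[A(\pi)^2\,\mathbb E[\xi^2\mid\mathbf Z]\big]<\infty$. Since $\mathbb E[A(\pi)\mid\mathbf Z]=1$, we have $\mathbb E[A(\pi)^2\mid\mathbf Z]\ge1$, which gives (a).
- Assumption 5 of [5] includes $\mathbb E[(\hat g-g)^4\mid\hat g,\hat\pi]\overset{p}{\to}0$. The conditional Markov inequality gives (b).
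- Assumption 1.7(e) of [2], which [5] imports, bounds $\mathbb E\|\nabla_{(h,a)}\psi\|^2$ uniformly on a neighborhood of $(g,\pi)$. By Assumption 5 of [5], this neighborhood contains $(\hat g,\hat\pi)$ with probability tending to one. Since $\partial_h\psi=A(a)-1$, the conditional Markov inequality gives (c) for $\hat A=A(\hat\pi)$.

Algorithm 1 of [5] further replaces each $\mu_q$ by the pooled moment $\hat\mu_q=N^{-1}\sum_m(T_m-\hat\pi(\mathbf Z_m))^q$. If $0\le\hat\pi\le1$, then (2) and (3) give $|\hat A_m|\le C_r/|\hat\mu_r|$ for a constant $C_r$. Condition (c) therefore covers this version whenever $1/\hat\mu_r=O_p(1)$.

### 4.1 Consistency Results

We need one fact about resampling: two units rarely share a donor, so the weights stay small in mean square.

**Lemma 3.** *If the $\hat A_m$ are $\mathcal F$-measurable, then*
$$
\mathbb E\big[\|w\|_N^2\mid\mathcal F\big]\le\Big(1+\frac N{|\mathscr I|}\Big)\|\hat A\|_N^2 .
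$$

*Proof.* By convexity, it suffices to take $R=1$. Given $\mathcal F$, two distinct units share a donor with probability at most $1/|\mathscr I|$. Hence
$$
\begin{aligned}
\mathbb E\Big[\sum_jw_j^2\,\Big|\,\mathcal F\Big]
&=\sum_{m,l}\hat A_m\hat A_l\,\mathbb P(J_{m,1}=J_{l,1}\mid\mathcal F)\\
&\le\sum_m\hat A_m^2+\frac1{|\mathscr I|}\Big(\sum_m|\hat A_m|\Big)^2 .
\end{aligned}
$$
Apply the Cauchy–Schwarz inequality to the last term and divide by $N$. ∎

**Theorem 4 (Consistency).** *Under Assumptions 1 and 2, $\hat\theta_N\overset{p}{\to}\theta$ for every sequence $R=R_N\ge1$.*

Appendix B proves this by treating the three terms of (6) in turn. Applying the theorem to two treatments gives consistency for their ATE. We do not need $\hat\pi$ to converge, nor the noise to have the same conditional law for different units.

## 5 Worked Examples

**Example 1 (The Cancellation).** For $(r,k)=(4,3)$, the recursion gives $b_2=-6\mu_2/\mu_4$ and $b_1=-4\mu_3/\mu_4$. Thus
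$$
\mathbb E[A(\pi-t)\mid\mathbf Z]
=\frac{(\mu_4+4\mu_3t+6\mu_2t^2+t^4)-6\mu_2t^2-4\mu_3t}{\mu_4}
=1+\frac{t^4}{\mu_4}.
$$
The nuisance errors change the conditional mean of the score by exactly $st^4/\mu_4$.

In general, the bias term in (4) vanishes when $s=0$ or $t=0$, so the score is doubly robust. The same property is asserted in [5] for the resampled estimator, although it is not part of Theorem 1 or of the consistency result there. That assertion fails in general, so Assumption 2(b) cannot be replaced by a correct propensity score.

**Example 2 (A Wrong Outcome Model).** Let $Z$ be uniform on $\{0,1\}$, with $\pi=(1+Z)/3$ and $Y^i=0$. Take $(r,k)=(4,1)$, $\hat\pi=\pi$, and $\hat g=Z$. Then $\mu_4=2/27$, and $A=A(\pi)$ equals $1/6$ when $T=Z$ and $8/3$ otherwise.

Given the data, the resampled terms in (5) are independent and bounded, so their contribution has variance $O(1/N)$. The law of large numbers then gives
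$$
\hat\theta_N\overset{p}{\to}\mathbb E[Z]-\mathbb E[TAZ]-\mathbb E[(1-T)A]\,\mathbb E[Z\mid T=1]
=\frac12-\frac1{18}-\frac12\cdot\frac23=\frac19,
$$
whereas $\theta=0$.

## 6 Conclusions

The moment condition and all the orthogonal conditions of the RCL score can be read from one identity, which takes one binomial expansion to prove. The consistency of the RCL estimator has a separate elementary explanation. The estimator adds weighted residuals to a consistent regression estimator, and its weights are bounded in mean square and do not use the evaluation outcomes.

## Appendix A: Proof of Theorem 1

Put $A_t=A(\pi-t)$, which is (2) with $T-a=\nu+t$. By the binomial theorem,
$$
\mathbb E[A_t\mid\mathbf Z]
=\bar b_r\mu_r+\sum_{q=1}^{r}t^q\left\{\bar b_r\binom rq\mu_{r-q}+\sum_{j=q}^{k-1}b_j\binom jq\mu_{j-q}\right\}. \tag{7}
$$
The constant term is $1$. For $q<k$ the braces vanish by (3), and for $q\ge k$ the inner sum is empty. Next, (1) gives
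$$
\psi(W,\theta,g+s,\pi-t)=\theta-g-\xi A_t+s(A_t-1). \tag{8}
$$
Since $A_t$ is a function of $(D,\mathbf Z)$, we have $\mathbb E[\xi A_t\mid\mathbf Z]=0$. Taking conditional means in (8) therefore proves (4). Setting $s=t=0$ and averaging over $\mathbf Z$ gives the moment condition.

Finally, (8) is a polynomial in $(s,t)$, and its coefficients are integrable given $\mathbf Z$ because $|\nu|\le1$ and $\mathbb E|\xi|<\infty$. Its coefficient of $s^{\alpha_1}t^{\alpha_2}$ is a nonzero constant multiple of $\partial_h^{\alpha_1}\partial_a^{\alpha_2}\psi(W,\theta,g,\pi)$. Its conditional mean (4) has no monomial of total degree $1,\dots,k$. This is the orthogonal condition. ∎

**Remark.** The same calculation gives two further facts.

1. Equations (7) and (8) hold for arbitrary $\mathbf Z$-measurable coefficients. Hence $\bar b_r=1/\mu_r$ and (3) are also necessary for a score of the form (1)–(2) to be orthogonal of order $k$.
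2. The coefficient of $st^k$ in (4) is $\binom rk\mu_{r-k}/\mu_r$. Hence the score is orthogonal of order $k+1$ if and only if $\mu_{r-k}=0$ a.s.

## Appendix B: Proof of Theorem 4

Since $|\mathscr I|/N\overset{p}{\to}\mathbb E[\pi]>0$, Lemma 3 and the conditional Markov inequality give $\|w\|_N=O_p(1)$.

Term (6a) tends to $\theta$ by the law of large numbers. By the Cauchy–Schwarz inequality, term (6b) has absolute value at most $(1+\|w\|_N)\|\delta\|_N=o_p(1)$.

For term (6c), condition on $\mathcal F$ and the donors. The weights are then fixed. The donors depend on the data only through $\mathscr I$, so the $\xi_j$ remain independent and centered, with variances $\sigma_j^2=\mathbb E[\xi_j^2\mid D_j,\mathbf Z_j]$. Thus (6c) has conditional mean zero and conditional variance
$$
\frac1{N^2}\sum_{j=1}^Nw_j^2\sigma_j^2\le\|w\|_N^2\cdot\frac{\max_j\sigma_j^2}{N}.
$$
This is $o_p(1)$, because the integrability of $\sigma_1^2$ gives, for every $\epsilon>0$,
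$$
\mathbb P\big(\max_j\sigma_j^2>\epsilon N\big)\le N\,\mathbb P(\sigma_1^2>\epsilon N)\to0 .
$$
The conditional Chebyshev inequality and bounded convergence show that (6c) tends to zero in probability. Hence $\hat\theta_N\overset{p}{\to}\theta$. ∎
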